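# Limits to Efficiency for Regularization Parameter Selection in Misspecified Models: Exact Constants for the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

$AIC$, $AIC_c$, $C_p$ and $GCV$ are known to be asymptotically loss efficient selectors of the regularization parameter in misspecified regression with unknown error variance, provided that the dimension $d_n$ satisfies $d_n/n\to0$. We determine what is attainable for the Lasso when $d_n/n\to\gamma\in(0,1)$. No selector is then efficient. We find the smallest ratio of selected loss to optimal loss that can be guaranteed over designs of rank $d_n$ with $O(n)$ columns. It equals $\sqrt{(1+3\gamma)/(1-\gamma)}$ for $\gamma\le(1+2\sqrt2)/7$, another explicit algebraic function up to $\gamma=3/4$, and $1/(1-\gamma)$ from there on. It is attained by minimizing $C_p$ subject to a cap on the residual sum of squares, and a rule of this form is optimal for every individual design. The lower bound comes from designs whose Lasso path follows a prescribed plane curve. We also find the exact worst-case ratios of the four classical criteria, all of which are strictly larger.

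## 1 Introduction

The Lasso (Tibshirani, 1996) estimates the mean of a response vector $y\in\mathbb R^n$ by $\hat\mu_\lambda=X\hat\beta_\lambda$, where $\hat\beta_\lambda$ minimizes

$$\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$

As the regularization parameter $\lambda$ increases from zero, the fit moves from least squares to the null model, and the analyst must choose a point on this path. When no candidate model is correct, the usual goal is *loss efficiency*: the loss of the selected fit, divided by the smallest loss available, should tend to one. Shibata (1981), Li (1987) and Shao (1997) developed this theory for least squares. Zhang et al. (2010) extended it to penalized estimators when the error variance is known or can be estimated consistently.

Flynn, Hurvich and Simonoff (2013) (hereafter FHS) pointed out that a misspecified model may offer no consistent variance estimator. They proved that $C_p$, $AIC$, $GCV$ and $AIC_c$ are nevertheless efficient under conditions that include $d_n/n\to0$, where $d_n$ is the dimension of the largest model. Their simulations show large differences among these criteria when $d_n$ is comparable to $n$, and they leave that case open.

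Existing results for large models do not say how much efficiency must be lost. Baraud et al. (2009, 2014) give oracle inequalities under unknown variance, the later paper covering Lasso tuning, with leading constants above one that are not shown to be optimal; see also Giraud et al. (2012). Bellec (2018) obtains leading constant one for aggregation, given a sufficiently accurate variance estimate. Verzelen (2012) shows that an unknown variance prevents adaptation to sparsity in ultra-high dimensions. Positive results in proportional dimension concern out-of-sample prediction with random predictors (Leeb, 2008), correct models with Gaussian designs (Miolane and Montanari, 2021), or vanishing specification error (Shinkyu, 2026).

We give three results for the case $d_n/n\to\gamma\in(0,1)$. First, on every design, any loss ratio that some selector can guarantee is also guaranteed by a simple capped version of $C_p$. Second, we compute the best ratio that can be guaranteed across designs. This constant has three regimes. It reduces to the elementary bound $1/(1-\gamma)$ exactly when $\gamma\ge3/4$, and this threshold is the same for designs of full column rank. Third, we compute the worst-case ratios of the four criteria studied by FHS.

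Several ingredients are familiar. Hiding Gaussian noise in the mean is a standard device for lower bounds under unknown variance. Our cap is a one-sided form of the discrepancy principle of Morozov (1966). Widely separated scales were used by Mairal and Yu (2012) to build Lasso paths with many kinks, and we use them to prescribe the shape of a noisy path.

Section 2 sets out the model and states the efficiency results. Section 3 describes the least favorable designs, Section 4 compares the constants numerically, and Section 5 concludes. Appendix A proves the results that hold for all designs, and Appendix B contains the constructions.

## 2 Gaussian Model

We observe

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

with $\mu\in\mathbb R^n$ and $\sigma>0$ unknown. The deterministic matrix $X$ is $n\times p$ with rank $d$, and $H$ is the projection onto its column space $\operatorname{col}(X)$. All of these may depend on $n$. A *design* is a sequence of such matrices satisfying

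- **(D1)** $d/n\to\gamma\in(0,1)$;
- **(D2)** $p=O(n)$.

The loss of an estimate $m$ is $L(m)=\|\mu-m\|^2/n$. We write

$$L_\lambda=L(\hat\mu_\lambda),\qquad L^*=\min_{\lambda\ge0}L_\lambda,\qquad \Delta=\|\mu-H\mu\|^2/n.$$

The parameter $\lambda$ ranges over the whole path, as in the simulations of FHS. We do not impose their conditions on the penalty term and the candidate risks. Our only assumption on $(\mu,\sigma)$ is that the misspecification does not vanish:

- **(M)** $\liminf_{n\to\infty}\Delta/\sigma^2>0$.

**Definition 2.1.** On a given design, the *worst-case loss ratio* $W$ of an estimator $\hat m$ is the infimum of all $\rho$ such that $P\{L(\hat m)\le\rho L^*\}\to1$ for every sequence $(\mu,\sigma)$ satisfying (M). If there is no such $\rho$, then $W=\infty$.

A *selector* is an estimator $\hat\mu_{\hat\lambda}$ in which $\hat\lambda$ is any function of the data and the design. It is asymptotically loss efficient under (M) exactly when $W=1$.

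We also use the projected noise $e=H\varepsilon$ and the projected residual $r_\lambda=Hy-\hat\mu_\lambda$, so that $L_\lambda=\Delta+\|e-r_\lambda\|^2/n$. "With high probability" means with probability tending to one.

### 2.1 Model Selection Procedures

Let $df_\lambda$ be the number of non-zero coefficients in $\hat\beta_\lambda$ (Zou et al., 2007). If (1) has several solutions, we use a sparsest one (Dossal et al., 2013). Put

$$D_\lambda=\frac{df_\lambda}{n},\qquad \hat\sigma^2_\lambda=\frac{\|y-\hat\mu_\lambda\|^2}{n}=\hat\sigma_0^2+\frac{\|r_\lambda\|^2}{n},\qquad \tilde\sigma^2=\frac{n\hat\sigma_0^2}{n-d}.$$

The classical criteria are

$$C_p(\lambda)=\hat\sigma^2_\lambda+2\tilde\sigma^2D_\lambda,\qquad GCV(\lambda)=\frac{\hat\sigma^2_\lambda}{(1-D_\lambda)^2},$$

$$AIC(\lambda)=\log\hat\sigma^2_\lambda+2D_\lambda,\qquad AIC_c(\lambda)=\log\hat\sigma^2_\lambda+2\frac{df_\lambda+1}{n-df_\lambda-2}.$$

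For $\rho>1$, the selector *$C_p$ with cap $\rho$* is defined by

$$\text{minimize } C_p(\lambda)\quad\text{subject to}\quad \hat\sigma^2_\lambda\le\rho\,\hat\sigma_0^2.$$

Since $df_\lambda$ is lower semicontinuous, these minima are attained. Ties may be broken arbitrarily.

### 2.2 Efficiency Results

The first theorem reduces the selection problem to a property of the Lasso path in a *correct* model with unit variance.

- **(P$_\rho$)** For every sequence $\theta\in\operatorname{col}(X)$ and every $\eta>0$, if $y\sim N(\theta,I_n)$, then with high probability some $\lambda$ satisfies both

$$\|r_\lambda\|^2\le\{(\rho-1)(1-\gamma)+\eta\}n,\qquad \|\hat\mu_\lambda-\theta\|^2\le\rho\min_{\lambda'}\|\hat\mu_{\lambda'}-\theta\|^2+\eta n.$$

**Theorem 2.1.** *For every design and every $\rho>1$, the following are equivalent:*

*(a) some selector has $W\le\rho$;*

*(b) $C_p$ with cap $\rho$ has $W\le\rho$;*

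*(c) property (P$_\rho$) holds.*

Let $\rho(X)$ be the infimum of $W$ over all selectors. If (P$_{\rho'}$) holds for all $\rho'>\rho$, then the slack $\eta$ gives (P$_\rho$). Hence $C_p$ with cap $\rho(X)$ attains the infimum.

To state the main result, put $\kappa=\gamma/(1-\gamma)$ and $\gamma_1=(1+2\sqrt2)/7\approx0.547$, and define

$$\rho^*(\gamma)=\begin{cases}\sqrt{\dfrac{1+3\gamma}{1-\gamma}}, & 0<\gamma\le\gamma_1,\\[3mm] \dfrac{(1+q)^2}{1+q-q^2}, & \gamma_1<\gamma<3/4,\\[3mm] \dfrac1{1-\gamma}, & 3/4\le\gamma<1.\end{cases} \tag{2}$$

In the middle case, $q\in(1/\sqrt2,1)$ is the positive root of $q^2(1+2q)=\kappa$. The function $\rho^*$ is continuous, with $\rho^*(\gamma_1)=1+\sqrt2$ and $\rho^*(3/4)=4$.

**Theorem 2.2.** *The supremum of $\rho(X)$ over designs is $\rho^*(\gamma)$. More precisely:*

*(a) On every design, every estimator has $W\ge1/(1-\gamma)$, and $C_p$ with cap $\rho^*(\gamma)$ has $W\le\rho^*(\gamma)$.*

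*(b) For every $\rho<\rho^*(\gamma)$ there is a design, with columns of equal length, on which every selector has $W>\rho$.*

*(c) For every $\gamma<3/4$ there is a design of full column rank with $\rho(X)>1/(1-\gamma)$.*

For $\gamma\ge3/4$, capped $C_p$ is therefore optimal on every design, even among estimators that leave the path. The next theorem shows how far the classical criteria fall short.

**Theorem 2.3.** *The supremum of $W$ over designs is*

$$\frac{1+\gamma}{1-\gamma}\ \text{ for } C_p,\qquad \frac1{(1-\gamma)^2}\ \text{ for } GCV,\qquad \exp\Big(\frac{2\gamma}{1-\gamma}\Big)\ \text{ for } AIC_c.$$

*These three values are attained on every design with orthonormal columns. For $AIC$ the supremum is $1/(1-2\gamma)$ if $\gamma<1/2$, and is infinite otherwise.*

*Remark 1.* The bound $1/(1-\gamma)$ uses only the fact that the path contains $0$ and $Hy$, so it also holds for SCAD. The other results are specific to the Lasso.

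*Remark 2.* The designs used for Theorem 2.2(b) when $\gamma<3/4$, and for the $AIC$ lower bound, have more columns than their rank. We do not obtain a closed form for the supremum of $\rho(X)$ over full-rank designs when $\gamma<3/4$. That supremum lies in $(1/(1-\gamma),\rho^*(\gamma)]$, whose endpoints differ by a factor of at most $2/\sqrt3$.

## 3 Least Favorable Designs

A sample $y\sim N(\theta,I_n)$ has two explanations. The mean may be close to $\theta$, with unit noise, in which case a good fit must be close to $\theta$. Or the mean may be close to $y$ itself, with very little noise, in which case a good fit must have a small residual. These are the two requirements in (P$_\rho$). A least favorable path passes near $\theta$, but stays far from $\theta$ wherever the residual is small.

Two constraints limit the shape of such a path. First, for $\lambda\le\lambda'$,

$$\langle r_{\lambda'}-r_\lambda,\,r_\lambda\rangle\ge0,\qquad\text{equivalently}\qquad \|r_{\lambda'}-r_\lambda\|^2\le\|r_{\lambda'}\|^2-\|r_\lambda\|^2. \tag{3}$$

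Second, for residuals of length $O(\sigma\sqrt n)$, the coefficient $\langle e,r_\lambda\rangle/\|e\|^2$ is asymptotically $1-df_\lambda/d$, which lies in $[0,1]$. Both facts are proved in Appendix A. For plane curves they are the only constraints.

**Definition 3.1.** A continuous curve $v=(v_1,v_2):[0,1]\to[0,1]\times\mathbb R$ is *admissible* if $v(0)=0$, $v(t)\ne0$ for $t>0$, and $\langle v(t')-v(t),v(t)\rangle\ge0$ whenever $t\le t'$.

**Theorem 3.1.** *Let $v$ be admissible and let $\eta>0$. There are constants $C$ and $\bar\lambda>0$ and, for each $d$,*

- *a $d\times p$ matrix of rank $d$, with $p\le Cd$ and columns of equal length, and*
- *vectors $\theta,w\in\mathbb R^d$ with $\|w\|^2=d$,*

*such that the following holds with high probability as $d\to\infty$, when $y=\theta+e$ and $e\sim N(0,I_d)$. The Hausdorff distance between*

$$\{r_\lambda:0\le\lambda\le\bar\lambda\}\quad\text{and}\quad\{v_1(t)e+v_2(t)w:0\le t\le1\}$$

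*is at most $\eta\sqrt d$, and $r_{\bar\lambda}$ is within $\eta\sqrt d$ of $v_1(1)e+v_2(1)w$.*

Appending $n-d$ zero rows gives a design. The vectors $e/\sqrt d$ and $w/\sqrt d$ are asymptotically orthonormal. At a point $v$ of the curve, $\|r_\lambda\|^2/d$ is therefore close to $\|v\|^2$, and $\|\hat\mu_\lambda-\theta\|^2/d$ is close to $\|v-(1,0)\|^2$.

The extremal curve $\Gamma_\ell$, for a suitable $\ell\in(0,1)$, runs vertically from the origin to $(0,\sqrt\ell)$. It then follows the upper arc, from $(0,\sqrt\ell)$ to $(1,\sqrt\ell)$, of the circle circumscribing the rectangle $[0,1]\times[0,\sqrt\ell]$. Our upper bound is an application of Ptolemy's inequality, which is an equality on this circle.

## 4 Numerical Comparison

Table 1 evaluates the formulas of Section 2.2.

**Table 1.** The universal lower bound, the optimal constant, and the worst-case ratios of the classical criteria.

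| $\gamma$ | $1/(1-\gamma)$ | $\rho^*(\gamma)$ | $C_p$ | $GCV$ | $AIC_c$ | $AIC$ |
|---|---|---|---|---|---|---|
| 1/10 | 1.11 | 1.20 | 1.22 | 1.23 | 1.25 | 1.25 |
| 1/4 | 1.33 | 1.53 | 1.67 | 1.78 | 1.95 | 2.00 |
| 1/2 | 2.00 | 2.24 | 3.00 | 4.00 | 7.39 | $\infty$ |
| 2/3 | 3.00 | 3.08 | 5.00 | 9.00 | 54.6 | $\infty$ |
| 3/4 | 4.00 | 4.00 | 7.00 | 16.0 | 403 | $\infty$ |
| 9/10 | 10.0 | 10.0 | 19.0 | 100 | $6.6\times10^7$ | $\infty$ |

The last five columns are all $1+2\gamma+O(\gamma^2)$. Each classical criterion is thus optimal to first order as $\gamma\to0$, although none is optimal at any positive $\gamma$.

The worst case for $AIC$ comes from overfitting, which FHS also saw in their simulations. The correction in $AIC_c$ keeps the ratio finite for every $\gamma<1$. Its own worst case is severe underfitting when the signal is dense and the misspecification is large relative to the noise.

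## 5 Concluding Remarks

Efficient selection over the whole Lasso path does not extend from $d_n/n\to0$ to any limit in $(0,1)$, whatever the design or the selector. The best guarantee that remains is (2), and attaining it requires only that $C_p$ be minimized over a shortened path.

Two questions are left open. One is the value of $\rho(X)$ for specific designs, such as orthonormal ones, when $\gamma<3/4$; Theorem 2.1 reduces this to a question about correct models. The other is the optimal constant for SCAD, whose path need not satisfy (3).

## Appendix A

The residual $r_\lambda$ is the projection of $Hy$ onto $\lambda K$, where $K=\{u\in\operatorname{col}(X):\|X^Tu\|_\infty\le1\}$ (Tibshirani and Taylor, 2012). It is therefore continuous in $\lambda$ and 1-Lipschitz in $y$. Also $r_0=0$, $r_\lambda=Hy$ for large $\lambda$, and $r_{c\lambda}(cy)=c\,r_\lambda(y)$ for $c>0$.

For $0<\lambda<\lambda'$, adding the two projection inequalities gives $\langle r_{\lambda'}-r_\lambda,\ r_\lambda/\lambda-r_{\lambda'}/\lambda'\rangle\ge0$. Hence

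$$(1/\lambda-1/\lambda')\langle r_{\lambda'}-r_\lambda,r_\lambda\rangle\ge\|r_{\lambda'}-r_\lambda\|^2/\lambda',$$

which proves (3).

The active columns of a sparsest solution are linearly independent. Otherwise we could move along a null vector, without changing the objective, until a coefficient vanished. If this solution has sign vector $s$ and support $S$, the optimality conditions give

$$\hat\mu_\lambda=H_Sy-\lambda b_s,\qquad b_s=X_S(X_S^TX_S)^{-1}s_S, \tag{4}$$

where $H_S$ projects onto $\operatorname{col}(X_S)$. For fixed $\lambda$, the Lipschitz map $y\mapsto r_\lambda$ agrees with an affine map on the set where $s$ occurs. Its Jacobian is thus $H-H_S$ almost everywhere on that set, a projection of rank $d-df_\lambda$.

We use Theorem 2.1 of Bellec and Zhang (2021): if $z\sim N(0,I_n)$ and $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then

$$E\{z^Tf(z)-\operatorname{div}f(z)\}^2=E\|f(z)\|^2+E\operatorname{tr}\{(\nabla f(z))^2\}.$$

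The first lemma makes Stein's identity uniform in $\lambda$. Miolane and Montanari (2021) prove statements of this kind for Gaussian designs. We need only a crude version for fixed designs.

**Lemma A.1.** *Let $Z_\lambda=\langle e,r_\lambda\rangle-\sigma^2(d-df_\lambda)$. On every design, and for every sequence $(\mu,\sigma)$,*

$$\sup_{\lambda\ge0}\frac{|Z_\lambda|}{n\sigma^2+\|r_\lambda\|^2}\to_p0.$$

*Proof.* Take $\sigma=1$. With high probability $\|e\|^2\le n$. Then, for any $A\ge1$, the ratio is at most $2/\sqrt A$ wherever $\|r_\lambda\|^2>An$. It suffices to show that $Z_\lambda=o_p(n)$ uniformly over $\|r_\lambda\|^2\le An$, for each fixed $A$.

Fix $\tau,\delta\in(0,1)$ and put $r_\infty=Hy$. The function $R(\lambda)=E\|r_\lambda\|^2$ is continuous and nondecreasing on $[0,\infty]$. Choose $0=\lambda_0<\dots<\lambda_N\le\infty$, with $N$ bounded in $n$, so that the increments of $R$ are at most $\delta^2n$ and either $\lambda_N=\infty$ or $R(\lambda_N)=(A+1)n$.

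The Gaussian Poincaré inequality gives $\operatorname{Var}\|r_\lambda\|\le1$, so $\|r_{\lambda_k}\|^2=R(\lambda_k)+o_p(n)$. The Bellec–Zhang identity gives $Z_{\lambda_k}=O_p(\sqrt n)$ for $k<N$. By (3), with high probability every $\lambda$ with $\|r_\lambda\|^2\le An$ lies in some $[\lambda_k,\lambda_{k+1})$ and satisfies $\|r_\lambda-r_{\lambda_k}\|^2\le2\delta^2n$.

It remains to compare degrees of freedom. Consider sign vectors $s,s'$ with linearly independent active columns and $|S|-|S'|>\tau n+1$. Let $U$ be the subspace of $\operatorname{col}(X_S)$ orthogonal to $\operatorname{col}(X_{S'})$ and to $b_s$. It is deterministic and has dimension at least $\tau n$. If $s$ and $s'$ occur at any parameters $\lambda$ and $\lambda'$, then (4) gives $P_U(\hat\mu_\lambda-\hat\mu_{\lambda'})=P_Uy$, where $P_U$ projects onto $U$. Moreover,

$$P\{\|P_Uy\|^2\le2\delta^2n\}\le\exp(n)\,E\exp\{-\|P_Uy\|^2/(2\delta^2)\}\le\exp(n)\,\delta^{\tau n}.$$

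There are at most $9^p$ pairs. By (D2), the union of these events has vanishing probability if $\delta$ is small enough given $\tau$. Outside this union, $|df_\lambda-df_{\lambda_k}|\le\tau n+1$. Hence $|Z_\lambda|\le(\tau+2\delta)n+o_p(n)$ uniformly, and $\tau$ and $\delta$ can be arbitrarily small. ∎

**Lemma A.2.** *Under (M), uniformly in $\lambda$,*

$$\hat\sigma^2_\lambda=\sigma^2+L_\lambda-2\sigma^2D_\lambda+o_p(L_\lambda), \tag{5}$$

$$\sigma^2D_\lambda^2\le\gamma L_\lambda+o_p(L_\lambda). \tag{6}$$

*For fixed $\rho>1$, uniformly over pairs with $C_p(\lambda')\le C_p(\lambda)$ and $\hat\sigma^2_{\lambda'}\le\rho\hat\sigma_0^2$,*

$$L_{\lambda'}\le\{1+o_p(1)\}\{L_\lambda+(\rho-1)\Delta\}. \tag{7}$$

*Proof.* Under (M) we have $\sigma^2=O(\Delta)$, and always $\Delta\le L_\lambda$ and $\|r_\lambda\|^2\le2\|e\|^2+2nL_\lambda$. Lemma A.1 therefore gives $Z_\lambda=o_p(nL_\lambda)$ uniformly. Also

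$$\|e\|^2/n=\gamma\sigma^2+o_p(\sigma^2),\qquad \hat\sigma_0^2=\Delta+(1-\gamma)\sigma^2+o_p(\Delta).$$

Expanding $L_\lambda=\Delta+\|e-r_\lambda\|^2/n$ gives (5). Next,

$$\sigma^2D_\lambda=\langle e,e-r_\lambda\rangle/n+o_p(L_\lambda)\le\sigma\sqrt{\gamma L_\lambda}+o_p(L_\lambda).$$

Multiplying by $D_\lambda$ and using $2\sigma D_\lambda\sqrt{\gamma L_\lambda}\le\sigma^2D_\lambda^2+\gamma L_\lambda$ gives (6).

Finally, $\tilde\sigma^2\ge\sigma^2$ with high probability. The two conditions on $\lambda'$ then give

$$\hat\sigma^2_{\lambda'}-\hat\sigma^2_\lambda+2\sigma^2(D_{\lambda'}-D_\lambda)\le\Big(1-\frac{\sigma^2}{\tilde\sigma^2}\Big)(\hat\sigma^2_{\lambda'}-\hat\sigma^2_\lambda)\le\Big(1-\frac{\sigma^2}{\tilde\sigma^2}\Big)(\rho-1)\hat\sigma_0^2.$$

The right side is $(\rho-1)\Delta+o_p(\Delta)$. By (5), the left side is $L_{\lambda'}-L_\lambda+o_p(L_\lambda+L_{\lambda'})$. This proves (7). ∎

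**Proof of Theorem 2.1.** Clearly (b) implies (a).

*(c) implies (b).* Apply (P$_\rho$) to $\theta=H\mu/\sigma$ and rescale. With high probability some $\lambda$ satisfies

$$\|r_\lambda\|^2/n\le\{(\rho-1)(1-\gamma)+\eta\}\sigma^2,\qquad L_\lambda-\Delta\le\rho(L^*-\Delta)+\eta\sigma^2.$$

For small $\eta$, assumption (M) and the expansion of $\hat\sigma_0^2$ show that this $\lambda$ obeys the cap with high probability. By (7), the selected loss is at most $\{1+o_p(1)\}(\rho L^*+\eta\sigma^2)$. Since $\sigma^2=O(L^*)$ and $\eta$ is arbitrary, $W\le\rho$.

*(a) implies (c).* Let $\hat m$ be any estimator with $W<\rho'$. For each $c>0$, the convergence $P\{L(\hat m)\le\rho'L^*\}\to1$ is uniform over $\Delta/\sigma^2\ge c$, since otherwise some sequence satisfying (M) would violate it.

Fix $\theta\in\operatorname{col}(X)$ and $t\in(0,1)$. With $\xi,\zeta$ independent $N(0,I_n)$, put

$$y=\theta+\sqrt t\,\xi+\sqrt{1-t}\,\zeta\sim N(\theta,I_n).$$

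Given $\xi$, this is our model with mean $\mu^{(1)}=\theta+\sqrt t\,\xi$ and variance $1-t$. Given $\zeta$, it is our model with mean $\mu^{(2)}=\theta+\sqrt{1-t}\,\zeta$ and variance $t$. In both cases $\Delta/\sigma^2$ converges in probability to a positive constant. With high probability, then, the single estimate $\hat m(y)$ satisfies $L(\hat m)\le\rho'L^*$ for both means.

Also $\|\mu^{(1)}-\theta\|=\|\mu^{(2)}-y\|\le2\sqrt{tn}$ with high probability. With $C=2(1+\sqrt{\rho'})$, the triangle inequality gives

$$\begin{aligned}\|\hat m-\theta\|&\le\sqrt{\rho'}\,\min_\lambda\|\hat\mu_\lambda-\theta\|+C\sqrt{tn},\\ \|\hat m-y\|&\le\sqrt{\rho'}\,\|y-Hy\|+C\sqrt{tn}.\end{aligned} \tag{8}$$

Here $\|y-Hy\|^2/n\to_p1-\gamma$, and the minimum is at most $\|Hy-\theta\|\le\sqrt n$ with high probability. For a selector, $\|\hat m-y\|^2=\|y-Hy\|^2+\|r_{\hat\lambda}\|^2$. Squaring (8), with $t$ small and $\rho'$ close to $\rho$, proves (P$_\rho$). ∎

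Write $\rho^*=\rho^*(\gamma)$ and $a=(\rho^*-1)/\kappa$, and put $k(x)=x+x^2-x^3$. In the three cases of (2), $a$ equals $4/(1+\rho^*)$, $1/k(q)$ and $1$, respectively. In particular $a>1$ when $\gamma<3/4$. For $\ell>a-1$ define

$$F(\ell)=\frac{\big(\sqrt{1+\ell-a}+\sqrt{a\ell}\,\big)^2}{1+\ell}.$$

**Lemma A.3.** *We have $F(\ell)\le\rho^*\ell$ for $a-1<\ell\le1/\rho^*$. If $\gamma<3/4$, equality holds at some $\ell_0$ in this interval.*

*Proof.* If $\gamma\ge3/4$, then $F(\ell)/\ell=4/(1+\ell)\le4\le\rho^*$.

Otherwise, substitute $x=\{(1+\ell-a)/(a\ell)\}^{1/2}$, which increases with $\ell$ and ranges over $(0,a^{-1/2})$. Then

$$\ell=\frac{a-1}{1-ax^2},\qquad \frac{F(\ell)}{\ell}=G(x):=\frac{(1+x)(1-ax^2)}{1-x}.$$

The derivative $G'(x)$ has the sign of $1-ak(x)$, and $k$ is increasing on $[0,1]$.

For $\gamma\le\gamma_1$, the endpoint $\ell_0=1/\rho^*$ corresponds to $x_0=(\rho^*-1)/2\in(0,1/\sqrt2\,]$, and $G(x_0)=\rho^*$. Since $a=2/(1+x_0)$,

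$$1-ak(x_0)=\frac{(1-x_0)(1-2x_0^2)}{1+x_0}\ge0.$$

Thus $G$ increases on $(0,x_0]$, as required.

For $\gamma_1<\gamma<3/4$, the maximum of $G$ is at $x=q$ and equals $(1+q)^2/(1+q-q^2)=\rho^*$. The corresponding $\ell_0$ satisfies

$$\rho^*\ell_0=\frac{1+q-q^2-q^3}{q+q^2-q^3}<1,$$

because $2q^2>1$. ∎

**Proof of Theorem 2.2(a).** Take $\theta=0$ in (8). The minimum there is zero, so $\|y\|\le\sqrt{\rho'}\|y-Hy\|+2C\sqrt{tn}$. Letting $n\to\infty$ and then $t\to0$ gives $\rho'(1-\gamma)\ge1$. This is the lower bound.

For the upper bound we verify (P$_{\rho^*}$). Let $\lambda^*$ minimize $\|e-r_\lambda\|$ and write $r^*=r_{\lambda^*}$. Comparison with $\lambda=0$ gives $\|r^*\|\le2\|e\|$. Lemma A.1 and $df_{\lambda^*}\ge0$ then give $\langle e,r^*\rangle\le\|e\|^2+o_p(n)$.

Rescale so that $\|e\|=1$, and put $h=\|r^*\|$. By the last inequality,

$$\ell:=\max\{\|e-r^*\|^2,\ h^2-1\}=\|e-r^*\|^2+o_p(1).$$

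Since $a\gamma=(\rho^*-1)(1-\gamma)$, it suffices to find $\lambda$ with $\|r_\lambda\|^2\le a$ and $\|e-r_\lambda\|^2\le\rho^*\ell$.

If $\ell\ge1/\rho^*$, take $\lambda=0$. If $h^2\le a$, take $\lambda=\lambda^*$. In the remaining case $a<h^2\le1+\ell$ and $\ell<1/\rho^*$. Choose $\lambda<\lambda^*$ with $\|r_\lambda\|^2=a$. Ptolemy's inequality for the points $0,e,r^*,r_\lambda$, followed by (3), gives

$$h\|e-r_\lambda\|\le\|r^*-r_\lambda\|+\|e-r^*\|\,\|r_\lambda\|\le\sqrt{h^2-a}+\sqrt{a\ell}.$$

Thus $\|e-r_\lambda\|\le\sin\alpha+\sqrt\ell\cos\alpha$, where $\cos\alpha=\sqrt a/h$. This bound increases with $\alpha$ as long as $\tan^2\alpha\le1/\ell$. Throughout $a\le h^2\le1+\ell$ we have $\tan^2\alpha=h^2/a-1\le\ell<1$, so the bound is largest at $h^2=1+\ell$. Hence $\|e-r_\lambda\|^2\le F(\ell)\le\rho^*\ell$ by Lemma A.3. ∎

**Proof of the upper bounds in Theorem 2.3.** A minimizer $\hat\lambda$ of $C_p$ satisfies $\hat\sigma^2_{\hat\lambda}\le C_p(0)\le\hat\sigma_0^2(n+d)/(n-d)$. Apply (7) with $\lambda$ minimizing the loss. Since $\Delta\le L^*$, this gives $W\le(1+\gamma)/(1-\gamma)$.

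For the other criteria we use a comparison in the style of Craven and Wahba (1979). Up to a uniform factor $1+O(1/n)$, the criteria $GCV$, $\exp(AIC_c)$ and $\exp(AIC)$ equal $\hat\sigma^2_\lambda\pi(D_\lambda)$, where $\pi(D)$ is

$$(1-D)^{-2},\qquad \exp\{2D/(1-D)\},\qquad \exp(2D),$$

respectively. Put $\phi(D)=1-(1-2D)\pi(D)$. By (5), each of them equals

$$\sigma^2+\pi(D_\lambda)L_\lambda-\sigma^2\phi(D_\lambda)+o_p(L_\lambda).$$

Since $0\le\pi'/\pi\le2/(1-D)^2$, the function $\phi$ is nondecreasing, with $\phi(0)=0$. Also $\phi/\pi=1/\pi-1+2D\le cD^2$, with $c=1$ for $GCV$ and $AIC_c$, and $c=2$ for $AIC$.

Let $(\hat L,\hat D)$ and $(L^*,D^*)$ belong to the selected and the optimal fits. Then

$$\pi(\hat D)\hat L-\sigma^2\phi(\hat D)\le\pi(D^*)L^*-\sigma^2\phi(D^*)+o_p(\hat L).$$

If $\hat D\le D^*$, this gives $\hat L\le\pi(\gamma)L^*+o_p(\hat L)$. If $\hat D>D^*$, dividing by $\pi(\hat D)$ and using (6) gives $(1-c\gamma)\hat L\le L^*+o_p(\hat L)$. Hence $W\le\max\{\pi(\gamma),1/(1-c\gamma)\}$ whenever $c\gamma<1$. This maximum is the stated value in each case. ∎

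## Appendix B

**Proof of Theorem 3.1.** Fix a small $\delta>0$. Constants implied by $O(\delta)$ and $O(\sqrt\delta)$ depend only on the curve.

*Step 1: checkpoints.* Choose $0=t_0<\dots<t_J=1$ so that each piece of the curve has diameter at most $\delta$. Put $v^j=c_jv(t_j)$, where $1-\delta<c_1<\dots<c_J=1$. By admissibility,

$$\langle v^j-v^i,v^i\rangle\ge c_i(c_j-c_i)\|v(t_i)\|^2>0\qquad(1\le i<j).$$

With $g^j=(1,0)-v^j$, we can therefore choose numbers $E_i$ such that

$$\langle g^i,v^i\rangle>E_i,\qquad \langle g^j,v^i\rangle<E_i\quad\text{for all }j>i.$$

Now choose $0<\lambda_1<\dots<\lambda_J\le\delta$ with such large successive ratios that, for each $j$,

$$i\mapsto\frac{\langle g^j,v^i\rangle-E_i}{\lambda_i}\quad\text{has its unique maximum at }i=j. \tag{9}$$

This is possible because the expression is negative for $i<j$, is a positive constant divided by $\lambda_j$ for $i=j$, and is $O(1/\lambda_i)$ for $i>j$.

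*Step 2: a convex body.* Fix an integer $M\ge\max(5,\delta^{-2})$ and work in $\mathbb R^{M-3}\times\mathbb R\times\mathbb R$. For a large number $\Omega$ and unit vectors $u\in\mathbb R^{M-3}$, put

$$y(u)=(u,0,\Omega),\qquad k_i(u)=\lambda_i^{-1}\big(v_1^iu,\ v_2^i,\ \lambda_i-E_i/\Omega\big).$$

Let $K_0$ be the convex hull of all points $\pm k_i(u)$ and the centered ball of radius $1/2$. We claim that, for large $\Omega$, the projection of $y(u)$ onto $\lambda_jK_0$ is $\lambda_jk_j(u)$.

Put $\Omega_j=\Omega-\lambda_j+E_j/\Omega$ and

$$f=y(u)-\lambda_jk_j(u)=(g_1^ju,\ g_2^j,\ \Omega_j).$$

We must show that $k_j(u)$ maximizes $\langle f,\cdot\rangle$ over $K_0$. Because $g_1^jv_1^i\ge0$, the product $\langle f,k_i(u')\rangle$ is largest at $u'=u$. There it equals

$$\Omega_j+\frac{\langle g^j,v^i\rangle-E_i}{\lambda_i}+O(1/\Omega)\qquad(\Omega\to\infty).$$

By (9), this is largest at $i=j$. On the points $-k_i(u')$ and on the ball, the product is at most $\Omega/2+O(1)$. The claim follows. We fix $\Omega$ large enough that also $|E_j|/\Omega\le\delta$ for all $j$.

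*Step 3: one block of the design.* The symmetric convex body $K_0$ is a Hausdorff limit of bounded polytopes $K_1=\{r:|x_l^Tr|\le1,\ l=1,\dots,N\}$. Projections onto these converge uniformly on compact sets. Choose $K_1$ so that replacing $K_0$ by $K_1$ moves each projection in Step 2 by at most $\delta$.

Add one coordinate, and let $B$ have the $2N$ columns $(x_l,\pm h_l)$, where the numbers $h_l>0$ make all lengths equal. Then $B$ has rank $M$. Its polytope $\{r:\|B^Tr\|_\infty\le1\}$ contains $K_1\times\{0\}$ and lies in $K_1\times\mathbb R$. The projections of points with last coordinate zero are therefore unchanged.

Put

$$\theta^\circ=\sqrt M(0,0,\Omega,0),\qquad w^\circ=\sqrt M(0,1,0,0),\qquad \Sigma=\{\sqrt M(u,0,0,0):\|u\|=1\}.$$

Let $\epsilon_j(z)$ be the distance from $v_1^jz+v_2^jw^\circ$ to the Lasso residual for the matrix $B$, response $\theta^\circ+z$ and parameter $\sqrt M\lambda_j$. We have shown that $\epsilon_j(z)\le3\delta\sqrt M$ on $\Sigma$. Since $\epsilon_j$ is 2-Lipschitz,

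$$\epsilon_j(z)\le3\delta\sqrt M+2\operatorname{dist}(z,\Sigma)\qquad\text{for all }z.$$

For $z\sim N(0,I_M)$ we have $E\operatorname{dist}(z,\Sigma)^2\le E(\chi^2_{M-3}-M)^2/M+3\le6$. Hence $E\epsilon_j(z)^2\le66\delta^2M$.

*Step 4: many blocks.* Take a block diagonal matrix with $\lfloor d/M\rfloor$ copies of $B$, and repeat $\theta^\circ$ and $w^\circ$ to form $\theta$ and $w$. On the fewer than $M$ remaining coordinates, use coordinate vectors of the common length as columns, with entries $0$ in $\theta$ and $1$ in $w$.

The Lasso separates over blocks. By the law of large numbers, with high probability,

$$\|r_{\sqrt M\lambda_j}-v_1^je-v_2^jw\|\le9\delta\sqrt d\qquad(j=1,\dots,J).$$

The same holds trivially for $j=0$, with $\lambda_0=0$ and $v^0=0$. Consecutive checkpoints thus differ in $\|r_\lambda\|^2/d$ by $O(\delta)$. By (3), every residual between them is within $O(\sqrt\delta)\sqrt d$ of the earlier one. Taking $\bar\lambda=\sqrt M\lambda_J$ and $\delta$ small completes the proof. ∎

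**Proof of Theorem 2.2(b).** For $\gamma\ge3/4$ the claim follows from part (a). Let $\gamma<3/4$, take $\ell_0$ from Lemma A.3, and consider the curve $\Gamma_{\ell_0}$ of Section 3. Its endpoint is $v^*=(1,\sqrt{\ell_0})$.

The curve is admissible. A point of the arc at angle $\alpha$ from $v^*$ has norm $\|v^*\|\cos\alpha$, and $\cos\alpha'\cos(\alpha-\alpha')\ge\cos\alpha$ for $0\le\alpha'\le\alpha\le\pi/2$. This handles two points of the arc. For a point of the vertical segment, every later point has a second coordinate at least as large.

Since $\ell_0<a<1+\ell_0$, some point $v$ of the arc has $\|v\|^2=a$. The points $0,(1,0),v^*,v$ lie in this order on a circle with diameter $[0,v^*]$. Ptolemy's equality gives

$$\|v-(1,0)\|^2=F(\ell_0)=\rho^*\ell_0.$$

Earlier points of the arc are farther from $(1,0)$, because they are closer to its antipode $(0,\sqrt{\ell_0})$. On the vertical segment the squared distance is at least $1\ge\rho^*\ell_0$. Thus every point of the curve with squared norm at most $a$ has squared distance at least $\rho^*\ell_0$ from $(1,0)$, while $v^*$ has squared distance $\ell_0$.

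Fix $a_1<a$ and $1<\rho_1<\rho^*$, and apply Theorem 3.1 with $\eta$ small. By (3), parameters $\lambda>\bar\lambda$ have $\|r_\lambda\|^2>ad$ with high probability. Hence there is a constant $c>0$ such that, with high probability, for all $\lambda$,

$$\|r_\lambda\|^2\le a_1d\quad\Longrightarrow\quad\|e-r_\lambda\|^2\ge\rho_1\|e-r_{\bar\lambda}\|^2+cd. \tag{10}$$

Given $1<\rho<\rho^*$, take $\rho_1=\rho$ and $a_1\in((\rho-1)/\kappa,\,a)$. Then (10) contradicts (P$_\rho$), and Theorem 2.1 completes the proof. ∎

**Proof of Theorem 2.2(c).** Since $a>1$, we have $\rho^*>1/(1-\gamma)$. Fix $a_1\in(1,a)$ and $\rho_1\in(1/(1-\gamma),\rho^*)$. Let $C$ be the constant of Theorem 3.1 in the construction that gives (10). Use that construction in dimension $d'=\lfloor d/C\rfloor$, and denote its matrix, mean, noise and residuals by $X',\theta',e',r'_\lambda$.

Pad $X'$ with zeros to a $d\times d$ matrix $X_0$, and put $X=X_0+\delta_nI_d$. This matrix is invertible for all small $\delta_n>0$. The response is $y=(\theta'+e',e'')$, where $e''\sim N(0,I_{d-d'})$. Choose $R_n$ so that $\|y\|\le R_n$ with high probability. We can choose $\lambda_0=\lambda_0(n)\in(0,\bar\lambda)$, and then $\delta_n$, so small that the following statements hold whenever $\|y\|\le R_n$.

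1. *For $\lambda<\lambda_0$, the first $d'$ coordinates of $r_\lambda$ have norm at most one.* The optimality conditions give $\|X_0^Tr_\lambda\|_\infty\le\lambda_0+\delta_nR_n$, and $X'$ has full row rank.

2. *For $\lambda\ge\lambda_0$, the residual $r_\lambda$ is within one of $(r'_\lambda,e'')$.* All solutions satisfy $\|\beta\|_1\le R_n^2/(2\lambda_0)$. On this set the objectives for $X$ and $X_0$ are uniformly close as $\delta_n\to0$. The objective for $X_0$ exceeds its minimum by at least half the squared distance to its optimal fit, so the fits are uniformly close.

Choose $\rho\in(1/(1-\gamma),\rho_1)$ with $(\rho-1)/\kappa<1+(a_1-1)/C$. Suppose $\lambda$ satisfies the first inequality in (P$_\rho$) with $\eta$ small.

If $\lambda\ge\lambda_0$, then $\|r'_\lambda\|^2\le a_1d'$ with high probability, because $\|e''\|^2=d-d'+o_p(n)$. So (10) applies to $r'_\lambda$. If $\lambda<\lambda_0$, apply (10) to $r'_0=0$. In either case,

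$$\|e-r_\lambda\|^2\ge\rho_1\|e-r_{\bar\lambda}\|^2+cd'-O_p(\sqrt n).$$

Thus (P$_\rho$) fails once $n-d$ zero rows are appended, and $\rho(X)\ge\rho>1/(1-\gamma)$. ∎

**Proof of the lower bounds in Theorem 2.3.** Consider first $C_p$, $GCV$ or $\exp(AIC_c)$, and let $\rho$ be its stated constant. Let $X$ have orthonormal columns $x_j$. Take $\sigma=1/n$, $\|\mu-H\mu\|^2=n-d$, and $x_j^T\mu=b>0$ for all $j$, where $\gamma b^2<(\rho-1)(1-\gamma)$.

For $\lambda<\min_j|x_j^Ty|$ we have $df_\lambda=d$, so the criterion is at least $\rho(1-\gamma)+o_p(1)$. At the null fit it equals $1-\gamma+\gamma b^2+o_p(1)$, which is smaller. Hence $\hat\lambda\ge\min_j|x_j^Ty|$ with high probability.

Since $\max_j|x_j^Ty-b|\to_p0$, the selected coefficients are uniformly $o_p(1)$. The selected loss is therefore $1-\gamma+\gamma b^2+o_p(1)$, whereas $L^*=1-\gamma+o_p(1)$. Letting $b$ increase to its bound gives $W\ge\rho$.

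For $AIC$, define

$$\psi(t)=(1-2\gamma t+\gamma t^2)\exp(2\gamma t)=1+\gamma(1-2\gamma)t^2+O(t^3).$$

Choose $t_0\in(0,1)$ so small that $\psi$ is monotone on $[0,t_0]$, and choose $\omega_0>0$ with $\gamma\omega_0^2>\psi(t_0)-1$. The polygonal curve through

$$(0,0),\quad(1-t_0,0),\quad(1-t_0,\omega_0),\quad(1,\omega_0)$$

is admissible, since both coordinates are nondecreasing. Apply Theorem 3.1 and append $n-d$ zero rows. Take $\sigma=1$, and form $\mu$ by adding to $\theta$ a vector orthogonal to $\operatorname{col}(X)$, so that $\Delta$ is a small positive constant.

Up to errors $O(\eta+\Delta)+o_p(1)$, Lemma A.1 and (5) show that at the point $(1-t,\omega)$ of the curve,

$$D_\lambda=\gamma t,\qquad L_\lambda=\gamma(t^2+\omega^2),\qquad \exp\{AIC(\lambda)\}=\psi(t)+\gamma\omega^2\exp(2\gamma t).$$

At $(1-t_0,0)$ the last expression equals $\psi(t_0)$. On the final segment it is at least $\min\{1,\psi(t_0)\}+\gamma\omega_0^2>\psi(t_0)$. For $\lambda>\bar\lambda$ we have $\exp\{AIC(\lambda)\}\ge\hat\sigma^2_{\bar\lambda}$, which is $1+\gamma\omega_0^2>\psi(t_0)$ up to the same errors.

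For small $\eta$ and $\Delta$, therefore, $AIC$ selects a fit near one of the first two segments, where $t\ge t_0$. Up to these errors, its loss is at least $\gamma t_0^2$ while $L^*\le\gamma\omega_0^2$. The supremum of $W$ is thus at least $t_0^2/\omega_0^2$. Let $\gamma\omega_0^2$ decrease to $\max\{\psi(t_0)-1,0\}$, and then let $t_0\to0$. The bound tends to $1/(1-2\gamma)$ if $\gamma<1/2$, and to infinity otherwise. ∎
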